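# Improved Lower Bounds for Quota-Driven Salesmen, Bank Robbers, and Cluster Merging

Claude

*Autonomous unpublished manuscript*

**Abstract**

A salesperson with a quota must choose both a set of cities and a route through them. Awerbuch, Azar, Blum, and Vempala gave the first poly-logarithmic guarantee for this problem and asked how much better one can do. We show that, unless NP ⊆ BPP, no polynomial-time algorithm achieves ratio $34/33$ for the quota problem or $42/41$ for the related bank robber (orienteering) problem. The best earlier bounds we know, which assume only P ≠ NP, are $111/110$ and $1481/1480$. A variant of our construction gives a bound of $39/38$, again unless NP ⊆ BPP, for the ordinary metric traveling salesman problem, where the previous bound was also $111/110$.

We also examine the cluster-merging procedure that Awerbuch et al. use for the $k$-MST problem. Its ratio remains $\Omega(\log^2 k)$ whichever monotone function of the two cluster sizes is used to scale distances.

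**Keywords:** Hardness of approximation, quota TSP, orienteering, $k$-MST.

## 1 Introduction

**The problem.** We are given an undirected graph with lengths on the edges and values on the vertices, or cities. A walk collects the value of each city it visits, once.

- In the *quota TSP* we must collect value $R$ with as short a walk as possible.
- In the *bank robber* problem we must collect as much as possible within a given length.
- In the *prize-collecting TSP* (PCTSP) we minimize length plus penalties for the cities missed, possibly subject to a quota.

Awerbuch, Azar, Blum, and Vempala [AABV98] approximate all three by way of the $k$-MST problem, which asks for a lightest tree on $k$ vertices. Their first open question is whether the ratios can be improved, or else shown to be unimprovable.

**Existing work.** Constant ratios are now known. Garg [Gar05] achieves 2 for the $k$-MST and for the quota TSP with unit values, and Gholami et al. [GHJ+26] go below 2 for the former. Chekuri, Korula, and Pál [CKP12] achieve $2+\epsilon$ for orienteering.

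The lower bounds are much closer to 1. Blum et al. [BCK+07] prove $1481/1480$ for rooted orienteering. The quota TSP and the PCTSP inherit their bounds from the metric TSP. There, successive papers obtained $220/219$ [PV06], $185/184$ [Lam14], $123/122$ [KLS15], $117/116$ [CC22], and $111/110$ [NRT25].

**Results of this paper.** Unless NP ⊆ BPP, the ratios in the last column cannot be achieved in polynomial time.

| Problem | Earlier bound (if P ≠ NP) | This paper |
|---|---|---|
| Quota TSP | 111/110 | **34/33** |
| PCTSP, even without a quota | 111/110 | **35/34** |
| Bank robber | 1481/1480 | **42/41** |
| Metric TSP | 111/110 | **39/38** |

The first three bounds hold for paths and for tours, with or without a root. Our reduction is randomized, so its assumption is stronger than P ≠ NP. We do not claim that the constants are tight.

Separately, Section 4 of [AABV98] shows that one particular merging measure can lose a factor of $\Omega(\log^2 k)$. We show that the same loss occurs for every measure that divides distance by a monotone function of the two sizes.

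Several ingredients are borrowed. Starting from Håstad's equations and forcing an edge by subdividing it follow [PV06, Lam14, KLS15]. Parallel forced edges, and cycles representing variables, appear in [KLS15]. Random sparsification of hard instances was used by Trevisan [Tre01] and by Lee and Manurangsi [LM23]. Our counting argument is in the style of Gallager's distance bound for random codes [Gal63].

## 2 The basic construction

We reduce from the following result of Håstad [Hås01].

**Fact 1** *Fix $\epsilon>0$. Given $m$ equations $x\oplus y\oplus z=c$ over GF(2), each on three distinct variables, it is NP-hard to distinguish* yes-instances, *where some assignment satisfies at least $(1-\epsilon)m$ equations, from* no-instances, *where none satisfies more than $(\frac12+\epsilon)m$.*

The reduction rests on two ideas. First, a closed walk has even degree everywhere, so one optional city of degree three can check an equation. Second, the occurrences of a variable need not be forced to agree. Earlier reductions spend most of their length on expanders for this purpose. We place the occurrences around a ring in random order, and show by counting that cheating still leaves a substantial loss.

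Fix a large integer $K$ and apply Fact 1 with $\epsilon=1/K^2$. Repeating equations if necessary, we may assume that $m$ is large. Asymptotic notation refers to $m\to\infty$ with $K$ fixed. Let $d_v\ge1$ be the number of equations containing the variable $v$.

**Construction Ring-Map:**

1. Each equation can be written in four ways as $\ell_1\oplus\ell_2\oplus\ell_3=0$, where the $\ell_i$ are literals of its three variables. For each of these forms create $m$ cities of value 1, called *junctions*. A junction has three *slots*, labeled by its literals.
2. For each variable $v$ create $N_v=2md_v$ *loops*. A loop is a cycle with $2K$ edges of length $1/K$ and $2K$ cities of value $2/K$. Two opposite cities $p_i,q_i$ of the $i$th loop are its *ports*.
3. Arrange these loops in a ring by joining $q_i$ to $p_{i+1}$ with a *link* of length 1, indices modulo $N_v$. Label this link and its two ports $v$ if $i$ is odd, and $\bar v$ if $i$ is even.
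4. Each literal of $v$ now labels $N_v$ ports and $N_v$ slots. Match them uniformly at random, independently for each literal. Join each port to the junction containing its slot by a *spoke* of length 1.
5. Add a *hub* of value 0, joined to every junction by an edge of length $K+1$.

There are $n=6m^2$ loops, each of length 2 and value 4, and there are $2n/3$ junctions. Write $\mathrm{len}(W)$ and $\mathrm{val}(W)$ for the length and value of a walk $W$.

**Theorem 1** *For every $\eta>0$ and all sufficiently large $K$, the following hold with probability $1-o(1)$.*

*(a) On a yes-instance, some closed walk through the hub has value at least $4.5n$ and length at most $(3.5+\eta)n$.*

*(b) On a no-instance, every walk $W$, with any endpoints, has $\mathrm{val}(W)-\mathrm{len}(W)\le(0.892+\eta)n$.*

A *pattern* $P$ is a choice of links and ports that includes an even number of the four items (two ports and two links) at each loop. A loop is *regular* if its chosen items are exactly one port and the link at that port. Let $s(P)$ be the number of irregular loops. These notions do not depend on the random matchings.

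A junction is *odd* if an odd number of its spokes lead to chosen ports. Let $h(P)$ be the number of odd junctions.

**Lemma 1** *On a yes-instance, with probability $1-o(1)$, some closed walk through the hub has value at least $4.5n$ and length at most $3.5n+n/K+o(n)$.*

**Lemma 2** *For every closed walk $W$ through the hub there is a pattern $P$ with*
$$\mathrm{val}(W)-\mathrm{len}(W)\le n-s(P)-Kh(P)+2n/K.$$

**Lemma 3** *On a no-instance, if $K$ is sufficiently large, then with probability $1-o(1)$ every pattern satisfies $s(P)+Kh(P)>0.108n$.*

Lemma 1 gives part (a) of the theorem. Any walk extends to a closed walk through the hub at extra length $O(K)$, so Lemmas 2 and 3 give part (b).

**Proof of Lemma 1.** Fix an assignment violating at most a $1/K^2$ fraction of the equations. Take every loop, every link labeled by a true literal, and the spokes at both ends of those links. The total length is $2n+n/2+n=3.5n$.

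For a satisfied equation, the truth values of the literals in its four forms run through $000,011,101,110$. Thus three quarters of its junctions have degree 2, and the others are untouched. Every junction of a violated equation has odd degree. The value reached is therefore at least $4n+\frac34\cdot\frac{2n}3=4.5n$.

Add the hub edge at each junction of odd degree, at total cost at most $(K+1)\cdot 2n/(3K^2)\le n/K$. All degrees are now even. Each loop has exactly one true port, so a component avoiding the hub is a cycle of links and spokes with loops hanging from it. Attach each such component by two copies of a hub edge, and take an Euler tour. It remains to show that there are $o(n)$ of these components.

Let $r=\lfloor\sqrt m\rfloor$. At most $n/r$ of the cycles have more than $r$ links. For the others, fix a true link and trace its cycle from one port. In each round, reveal the slot matched to the current port, and stop if its junction is joined to the hub. Otherwise reveal the port matched to the other true slot of that junction, and cross that port's link.

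The cycle closes only when the revealed port is the other end of the starting link. Every literal has at least $2m$ ports, so in each of the first $r$ rounds this has probability at most $1/(2m-2r)$. The expected number of cycles is thus $O(n/\sqrt m)$, and Markov's inequality finishes the proof. ∎

**Proof of Lemma 2.** Let $F$ be the set of links, spokes, and hub edges that $W$ traverses an odd number of times. Let $P$ consist of the links in $F$ and the ports whose spokes are in $F$. Since $W$ crosses every cut an even number of times, $P$ is a pattern. For the same reason, a junction is odd exactly when its hub edge is in $F$.

Contract each loop to a node, and take a spanning tree of the contracted walk, rooted at the hub. Call a visited node other than the hub *stranded* if it meets no edge of $F$. The tree edge from a stranded node to its parent lies outside $F$, so it is traversed at least twice. If there are $z$ stranded nodes, the length of $W$ outside the loops is therefore at least
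$$|F|+2z+Kh(P).$$
Set aside the last term. Charge each junction and each loop half its degree in $F$, plus 2 if it is stranded. These charges total at most $|F|+2z$.

Degrees in $F$ are even, so a visited junction is charged at least 1. This cancels its value.

Now consider a loop. Its ports divide it into two halves. Assign one port to each half, so that each has value 2. All edges in a half are traversed with the same parity, and we call the half odd or even accordingly. Its *gain* is the value collected there minus the length walked there.

An odd half has gain at most $2-1=1$. In an even half, every visited interior city is joined to a port by used edges. So there are at least as many used edges as visited interior cities, and each costs at least $2/K$. Allowing for the port, the gain is at most $2/K\le1$.

We can now bound gain minus charge for each loop:

- For a regular loop it is at most $2-1=1$.
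- For an unvisited loop it is 0.
- For a visited loop of $F$-degree 0 or 4 it is at most $2-2=0$.
- Any other loop has one edge of $F$ at each port. Its halves then have different parities, and the bound is $(1+2/K)-1=2/K$.

Summing over the loops proves the lemma. ∎

**Proof of Lemma 3.** A violating pattern has $s(P)\le0.108n$ and $h(P)\le n/K$. We take a union bound over the patterns satisfying the first inequality. Let $e_v$ denote the fraction of irregular loops in the ring of $v$, and let $H(e)=-e\ln e-(1-e)\ln(1-e)$.

We first count patterns. Fix the state of one link and go around the ring. Given the state of its incoming link, a loop has four even completions, of which exactly one is regular. So the number of patterns on this ring with a given $e_v$ is at most
$$2\binom{N_v}{e_vN_v}3^{e_vN_v}\le2\exp\big(N_v(H(e_v)+e_v\ln3)\big).\tag{1}$$

Now fix a pattern. Give chosen ports the sign $-1$ and other ports the sign $+1$. Let $\mu_\ell$ be the average sign of the ports labeled $\ell$, and write
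$$\mu_v=\alpha_v+\beta_v,\qquad \mu_{\bar v}=\alpha_v-\beta_v.$$
Then $|\beta_v|\le1$. Also $|\alpha_v|\le e_v$, because $\alpha_v$ is the average sign over the whole ring and the two signs of a regular loop cancel.

For a junction $j$ with literals $\ell_1,\ell_2,\ell_3$, put $A_j=\mu_{\ell_1}\mu_{\ell_2}\mu_{\ell_3}$. When we average $A_j$ over the four forms of $x\oplus y\oplus z=c$, the mixed terms cancel and leave
$$\alpha_x\alpha_y\alpha_z+(-1)^c\beta_x\beta_y\beta_z.$$
The first term is at most $(e_x^3+e_y^3+e_z^3)/3$.

For the second term, assign the variables independently so that $(-1)^v$ has mean $\beta_v$. The equation then holds with probability $\frac12(1+(-1)^c\beta_x\beta_y\beta_z)$. On a no-instance the second term therefore averages at most $2/K^2$ over the equations. Since each equation has $4m$ junctions,
$$\sum_jA_j\le\frac23\sum_vN_ve_v^3+\frac{4n}{3K^2}.\tag{2}$$

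The matchings distribute the signs of each literal uniformly over its slots. Suppose instead that every slot labeled $\ell$ receives an independent sign of mean $\mu_\ell$. Conditioning on the correct number of minus signs for each literal recovers the true distribution. That number is a mode of its binomial distribution, so it has probability at least $1/(N_v+1)$. Hence the true probability of any event is at most $\prod_v(N_v+1)^2$ times its probability in the independent model.

In the independent model the junctions are independent, and junction $j$ is even with probability $(1+A_j)/2$. Markov's inequality applied to $K^{-2h}$ gives
$$\Pr[h\le n/K]\le K^{2n/K}\prod_j\Big(\frac{1+A_j}2+\frac1{K^2}\Big)\le K^{2n/K}\,2^{-2n/3}\exp\Big(\sum_jA_j+\frac{4n}{3K^2}\Big).\tag{3}$$

Define $f(e)=H(e)+e\ln3+\frac23e^3$. This function is increasing on $[0,\frac12]$. It is concave on $[0,1]$, because $f''(e)=4e-1/(e(1-e))\le0$. Since $\sum_vN_ve_v\le0.108n$, Jensen's inequality gives $\sum_vN_vf(e_v)\le nf(0.108)$.

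Combine (1), (2), and (3), and sum over the at most $\prod_v(N_v+1)$ choices of the $e_v$. The probability that a violating pattern exists is at most
$$\prod_v2(N_v+1)^3\cdot\exp\Big(n\Big[f(0.108)-\tfrac23\ln2+\frac{2\ln K}K+\frac8{3K^2}\Big]\Big).$$
There are at most $3m$ variables and $n=6m^2$, so the product in front is $e^{o(n)}$. Finally,
$$f(0.108)<0.34232+0.11866+0.00084=0.46182,\qquad \tfrac23\ln2>0.46209.$$
For large $K$ the bracket is a negative constant, and the probability tends to 0. ∎

## 3 Consequences of the basic construction

Multiplying by $K$ turns all lengths and values into bounded integers. We may also pass to the shortest-path metric, so it does not matter whether cities may be revisited. When a root is required, we use the hub.

In each proof below we exhibit a gap between the optima on yes-instances and no-instances. The gap holds with probability $1-o(1)$, so an algorithm with a smaller ratio would put the problem of Fact 1 in BPP.

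### 3.1 Quota-driven and prize-collecting salesmen

**Theorem 2** *Unless NP ⊆ BPP, no polynomial-time algorithm achieves ratio $34/33$ for the quota TSP, or $35/34$ for the PCTSP without a quota. This holds for paths and tours, rooted or unrooted.*

**Proof.** Set the quota to $4.5n$. By Theorem 1, the optimal length is at most $(3.5+\eta)n$ on a yes-instance and at least $(3.608-\eta)n$ on a no-instance. Since $3.608/3.5>34/33$, a small $\eta$ suffices.

For the PCTSP, let each city's penalty equal its value. The values sum to $14n/3$, so a walk costs $14n/3-\mathrm{val}(W)+\mathrm{len}(W)$. The two bounds become $(11/3+\eta)n$ and $(11/3+0.108-\eta)n$, and $1+0.324/11>35/34$. ∎

### 3.2 The bank robber

**Theorem 3** *Unless NP ⊆ BPP, no polynomial-time algorithm achieves ratio $42/41$ for the bank robber problem. This holds for paths and tours, rooted or unrooted.*

**Proof.** Allow length $(3.5+\eta)n$. The robber can collect $4.5n$ on a yes-instance and at most $(4.392+2\eta)n$ on a no-instance. We have $4.5/4.392>42/41$. ∎

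### 3.3 The salesman who must visit every city

So far, the value of an optional junction has repaid half the length of its spokes. A slightly longer loop has the same effect when no city is optional.

**Theorem 4** *Unless NP ⊆ BPP, no polynomial-time algorithm achieves ratio $39/38$ for the metric TSP.*

**Proof.** Replace each loop by a rectangle with corners $p,q,q',p'$. The long sides $pq$ and $p'q'$ are paths of $K$ edges of length $1/K$. The short sides $pp'$ and $qq'$ are edges of length $1/2$. The links remain attached at $p$ and $q$, while their spokes move to $p'$ and $q'$ respectively. The cities are the vertices of the long sides, with shortest-path distances. The junctions and the hub serve only as intermediate points.

On a yes-instance, follow the proof of Lemma 1, but pass from each true link to its spoke along the other three sides of the rectangle. This visits every city at cost $5/2$ per rectangle. The tour has length at most $4n+n/K+o(n)$.

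Conversely, expand any tour to a closed walk and extend it through the hub, at extra cost $O(K)$. Its odd links and spokes define a pattern $P$ as in Lemma 2. An odd long side costs at least 1. An even long side can omit at most one edge, so it costs at least $2-2/K$. We count this as 2 and subtract $4n/K$ at the end.

Call a component of the graph formed by all odd edges and all long sides a *group*. Contract the groups and root a spanning tree of the walk at the hub's group. Every other visited group has its own parent edge. That edge is even, lies on no long side, and is traversed at least twice.

Let the *outer charge* of a rectangle be 1 for each odd spoke and $1/2$ for each odd link. Let its *inner charge* be the cost of its long sides, plus $1/2$ for each odd short side, plus two traversals of the parent edge of each group contained in it. No traversal is charged twice.

Let $T$ be the set of corners whose link or spoke is odd. Given $T$, there are two possibilities for the set of odd sides, and they are complementary. This yields the following bounds.

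| $T$ | Outer | Inner at least | Reason |
|---|---|---|---|
| $\{p,p'\}$ or $\{q,q'\}$ | 3/2 | 5/2 | Both long sides and a short side are odd, or both long sides are even. |
| all four corners | 3 | 2 | Each long side costs at least 1. |
| $\{p',q'\}$ | 2 | 3 | One long side is even. |
| $\{p,q'\}$ or $\{p',q\}$ | 3/2 | 7/2 | One long side is even and one short side is odd. |
| $\{p,q\}$ | 1 | 4 | If only $pq$ is odd, the sides cost 3 and the group $p'q'$ adds at least 1. Otherwise the sides cost 4. |
| empty | 0 | 5 | If all sides are odd, they cost 3 and the rectangle is a group, adding 2. Otherwise they cost 4 and the group $pq$ adds at least 1. |

The first row is the regular case and totals 4. Every other row totals 5. Adding the odd hub edges, the walk has length at least
$$4n+s(P)+Kh(P)-4n/K.$$
On a no-instance, Lemma 3 shows that this exceeds $(4.108-4/K)n$. Since $4.108/4>39/38$, a large $K$ suffices. ∎

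## 4 A hard example for every monotone merging measure

Algorithm **Merge-Cluster** of [AABV98] starts from singletons. It repeatedly joins the two components minimizing $d(C,C')/\min(|C|,|C'|)$, and stops when some component has at least $k/4$ points. That component weighs $O(\log^2k)$ times as much as the optimal $k$-tree.

One might hope that another denominator would do better. Let $\phi$ be any positive symmetric function that is nondecreasing in each argument. It may depend on $k$.

**Theorem 5** *Let $k=2^{t+2}$, where $t$ is a positive multiple of 4. For every such $\phi$ there is a multiset of points on a line on which* **Merge-Cluster**, *run with the measure $d(C,C')/\phi(|C|,|C'|)$, returns a component weighing $\Omega(\log^2k)$ times as much as the optimal $k$-tree. The constant does not depend on $\phi$.*

**Proof.** As in the example of [AABV98], we use an expensive set that attracts the algorithm and a cheap set that it ignores. Here both sets are fitted to $\phi$. For $0\le i\le j<t$ put $\psi(i,j)=\phi(2^i,2^j)/2^i$.

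*The expensive set.* Let $B_0$ be one point. To form $B_{j+1}$, lay down $B_j$ followed by $2^{j-i}$ copies of $B_i$, each preceded by a gap of $\phi(2^i,2^j)$. Choose $i\le j$ to maximize the total length. Then $B_j$ has $2^j$ points. Writing its length as $2^ju_j$, we have
$$2u_{j+1}=\max_{i\le j}\big(u_j+u_i+\psi(i,j)\big).$$
Hence the $u_j$ increase, and $\psi(i,j)\le2(u_{j+1}-u_i)$. The expensive set is $B_t$, which has $k/4$ points and length $ku_t/4$.

Until $B_t$ is a single component, some two of its components have ratio at most 1. To see this, suppose that no two do. We show by induction that each copy of each $B_j$ in the construction lies in one component. Within $B_{j+1}$, the component of the leading $B_j$ has at least $2^j$ points, and that of the next block has at least $2^i$. By monotonicity they must coincide. The same argument then absorbs each later block.

*The cheap set.* Put $g_j=\max_{i\le j}2^{-(j-i)/2}\psi(i,j)$. Telescoping gives
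$$\sum_{j<t}g_j\le2\sum_{r\ge0}2^{-r/2}\sum_{j=r}^{t-1}(u_{j+1}-u_{j-r})\le2u_t\sum_{r\ge0}(r+1)2^{-r/2}<24u_t.$$
Let $G=48u_t/t$, and call $j$ *usable* if $g_j\le G$ and $j<3t/4$. At least $t/4$ indices are usable. If $j$ is usable and $i\le j$, then $\phi(2^i,2^j)\le2^{(i+j)/2}G$.

Let $X$ be the power of two with $16k/t\le X<32k/t$, and note that $X\ge2^{3t/4}$. Mark positions $1,\dots,X$ at spacing $10G$. For each usable $i$, place a cluster of $2^i$ coincident points at every odd multiple of $2^i$. This gives $X/2^{i+1}$ clusters of level $i$.

Now simultaneously delete every cluster, of any level $i$, that lies within distance $2^{(i+j)/2}G$ of a cluster of some level $j>i$. One cluster of level $j$ causes at most $2^{(j-i)/2}/5$ deletions at level $i$. The fraction of level $i$ deleted is therefore at most $\frac15\sum_{r\ge1}2^{-r/2}<\frac12$. At least $(t/4)(X/4)\ge k$ points survive, and they span length at most $10GX=O(ku_t/t^2)$.

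Place the two sets more than $\phi(k,k)$ apart. The algorithm first joins coincident points, forming clusters of fewer than $k/4$ points. After that, every pair involving one of these clusters has ratio greater than 1. So the algorithm returns $B_t$, and pays $\Omega(t^2)$ times the optimum. ∎

## 5 Open questions

Can the reduction be made deterministic? Lemma 3 uses randomness across the whole instance, so it is not enough to search for a good gadget of constant size.

Our bound for the quota TSP is larger than our bound for the metric TSP because optional cities make the equations cheaper to check. It would be interesting to know whether the true approximation thresholds differ, that is, whether choosing the cities is strictly harder than ordering them.
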